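# Belief Functions: Consistent Forward and Backward Conditionals Can Be Far from Every Joint Belief Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An edge of a belief network between finite frames Θ and X can be stored as a table of unnormalized conditional plausibilities, indexed by the subsets of both frames. We ask whether a table that gives plausibility functions when read forward and when read backward must be close to the table of a joint belief function. We first show that a table comes from a joint belief function exactly when both readings survive the addition of a noiseless parallel edge with min(|X|, |Θ|) states. For every ε > 0 and all large frames of equal size n, we then construct a table that survives such an edge with c(ε)n states, c(ε) > 0, and yet differs in some entry by at least 1/2 − ε from the table of every joint belief function. The constant 1/2 is optimal. With n hypotheses, X unrestricted, and only the two readings required, the worst-case multiplicative distortion is exactly n.

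**KEYWORDS:** *belief functions, conditional belief functions, generalized Bayesian theorem, belief networks, random relations.*

## 1. INTRODUCTION

This paper studies the tables by which Smets [1] links the disjunctive rule of combination (DRC) to the generalized Bayesian theorem (GBT). Let Θ be a set of diseases and X a set of symptoms. The link is the identity

$$\mathrm{pl}_X(x\mid\theta)=\mathrm{pl}_\Theta(\theta\mid x),\qquad x\subseteq X,\ \theta\subseteq\Theta, \tag{1.1}$$

where conditioning is unnormalized. One table thus serves both for prediction and for diagnosis. Smets builds it from the beliefs given each single disease, and the table he obtains comes from a joint belief function on X × Θ. In his conclusion he recommends storing such a table for general edges too. It has $2^{|X|+|\Theta|}$ entries, against $2^{|X||\Theta|}$ masses for the joint belief function.

Suppose that a table is assessed or fitted directly. Suppose also that every prediction and every diagnosis obtained from it is a genuine belief function. Is there a joint belief function behind it, at least approximately? For probabilities, and for possibility measures, there is one exactly. We show that for belief functions the approximation can be as bad as the trivial bounds allow, and we identify the missing condition.

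### 1.1. Belief Propagation in Two Directions

Call a table *bilateral* if both of its readings are plausibility functions, and *valid* if it comes from a joint belief function. Call it *r-extendible* if it can be combined, by the product rule of cognitive independence, with a noiseless edge on r states so that the result is bilateral. On finite frames we prove the following.

1. A table is valid if and only if it is min(|X|, |Θ|)-extendible.
2. The number of states cannot be reduced by more than a constant factor, even if large errors are tolerated. For each ε > 0 there is c > 0 such that, for |X| = |Θ| = n large, some ⌊cn⌋-extendible table is at distance at least 1/2 − ε from all valid tables in the maximum norm. No bilateral table is at distance more than 1/2.
3. Every bilateral table with |Θ| = n is within a factor n of a valid table. The factor (1 − ε)n can be needed, with |X| polynomial in n/ε.

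### 1.2. Content

Section 2 gives the definitions and section 3 states the theorems. Section 4 outlines the two constructions. Section 5 draws the consequences for belief networks, section 6 gives a small medical example, and section 7 concludes. The proofs of the theorems are in the appendix.

### 1.3. Historical Notes

Black and Laskey [2] showed that conditional belief functions do not determine a joint one. The closest earlier work is by Xu and Smets [3]. They observed that some families of conditionals have no joint belief function, called these invalid, and noted the necessary condition that pl(x | θ) increase with θ. Every bilateral table meets that condition. We know of no earlier criterion for validity, beyond solving for the joint masses, and of no earlier bound on the distance to validity.

The same objects occur in the theory of set-valued Markov processes. A bilateral table is a pair of dual transition kernels, and a valid table is a kernel that is additive in the sense of Harris [4]. Sturm and Swart [5, section 2.4] raise, for continuous time, the question whether duality forces an additive representation. Our results are quantitative and concern a single kernel. A related distinction is that between stochastic and realizable monotonicity (Fill and Machida [6]).

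Several ideas in the proofs are borrowed. Theorem 1 is modeled on Choi's theorem on completely positive maps [7], and extendibility resembles the hierarchy of Sherali and Adams [8]. Lemma 3 adapts the construction of locally consistent distributions from expanding linear systems (Grigoriev [9], Schoenebeck [10], Benabbas et al. [11]). The test rectangles of Theorem 2 follow the pattern of hardness proofs for learning monomials (Feldman et al. [12]). Balcan and Harvey [13] used sparse incidence structures to lower a set function on prescribed sets, as we do in Theorem 3. The main additional step is the masking argument, which makes two entire families of conditionals nonnegative at once.

## 2. BELIEF FUNCTIONS AND TABLES

### 2.1. Background

All frames are finite and nonempty. One set *hits* another if they intersect. A basic belief assignment m on Ω is the law of a random subset S of Ω, possibly empty. Its plausibility function is pl(A) = P(S hits A). It is *normalized* if pl(Ω) = 1. Mixtures of plausibility functions, and their restrictions to the subsets of a subframe, are again plausibility functions.

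A joint belief function on X × Θ is thus the law of a random relation R ⊆ X × Θ. We write a for elements of X and i for elements of Θ, and put

$$R(\theta)=\{a:(a,i)\in R\text{ for some }i\in\theta\},\qquad R^{-1}(x)=\{i:(a,i)\in R\text{ for some }a\in x\}.$$

Unnormalized conditioning on θ, followed by marginalization on X, gives the law of R(θ). Both sides of (1.1) are then equal to P(R hits x × θ).

### 2.2. Valid and Bilateral Tables

A **table** is a function $f:2^X\times2^\Theta\to[0,1]$. It is **bilateral** if f(·, θ) is a plausibility function on X for every θ, and f(x, ·) is a plausibility function on Θ for every x. We call these the forward and the backward conditionals.

For a signed measure ν of total mass 1 on the relations, put

$$f_\nu(x,\theta)=\nu\{R: R\text{ hits }x\times\theta\}.$$

A table is **valid** if it equals $f_\nu$ for a probability ν. Valid tables are bilateral, and they are preserved by mixtures and by restriction to subframes.

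The converse holds in two classical cases. If the backward conditionals are additive, then $f(x,\theta)=\sum_{i\in\theta}f(x,\{i\})$, which is the table of a random relation of the form S × {i}. If the conditionals in both directions are consonant, then f(x, θ) is the maximum of f({a}, {i}) over x × θ, which is the table of a joint possibility measure.

### 2.3. A Noiseless Parallel Edge

Let Y = {1, …, r}. An edge that transmits the value of Y unchanged has the table e(y, y′) = 1 if y hits y′, and 0 otherwise. We say that f is **r-extendible** if there is a bilateral table F on the frames X × Y and Θ × Y such that

$$F(x\times y,\ \theta\times y')=f(x,\theta)\,e(y,y')\qquad\text{for all }x,\theta,y,y'. \tag{2.1}$$

This is the product rule of cognitive independence (Shafer [14], Smets [1, section 2.3]), applied to two edges. A table is 1-extendible exactly when it is bilateral. By restriction, an r-extendible table is r′-extendible for r′ ≤ r. All these notions are symmetric in X and Θ.

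A **forward r-view** is a map $R\mapsto(R(\theta^1),\dots,R(\theta^r))$, where $\theta^1,\dots,\theta^r$ are fixed subsets of Θ. A **backward r-view** is a map $R\mapsto(R^{-1}(x^1),\dots,R^{-1}(x^r))$.

**LEMMA 1:** *Let ν be a signed measure of total mass 1 on the relations. If its image under every forward and every backward r-view is nonnegative, then $f_\nu$ is r-extendible. In particular, a valid table is r-extendible for every r.*

*Proof* For $\hat x=\bigcup_k x^k\times\{k\}$ and $\hat\theta=\bigcup_k\theta^k\times\{k\}$, put

$$F(\hat x,\hat\theta)=\nu\{R:R\text{ hits }x^k\times\theta^k\text{ for some }k\}.$$

Then (2.1) holds. The function $F(\cdot,\hat\theta)$ is the plausibility function of $\bigcup_kR(\theta^k)\times\{k\}$, whose law under ν is a probability. The other direction is symmetric. QED

## 3. THE EXISTENCE AND APPROXIMATION OF A JOINT BELIEF FUNCTION

**THEOREM 1. THE VALIDITY CRITERION.** *Let |Θ| = n and 1 ≤ r ≤ n. If f is r-extendible, there is a valid table g with*

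$$g\le f\le (n/r)\,g.$$

*Consequently, a table is valid if and only if it is min(|X|, |Θ|)-extendible.*

Every bilateral table is within 1/2, entry by entry, of the valid table obtained by giving mass 1/2 to X × Θ and mass 1/2 to ∅. This approximation ignores the table altogether. The main theorem says that in the worst case nothing better is possible.

**THEOREM 2. THE ABSOLUTE ERROR.** *For every ε > 0 there are c > 0 and n₀ with the following property. Whenever |X| = |Θ| = n ≥ n₀, there is a ⌊cn⌋-extendible table f such that every valid table g satisfies*

$$\max_{x,\theta}|f(x,\theta)-g(x,\theta)|\ \ge\ \tfrac12-\varepsilon .$$

*All forward and backward conditionals of f given nonempty sets can be taken normalized.*

For r = 1, the proof of Theorem 1 gives $g(x,\theta)=n^{-1}\sum_{i\in\theta}f(x,\{i\})$. This keeps the conditionals given single hypotheses, adds a uniform prior, and discards the rest of the table. It too is optimal in the worst case.

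**THEOREM 3. THE RELATIVE ERROR.** *For n ≥ 2 and 0 < ε < 1 there is a bilateral table f, with |Θ| = n and |X| bounded by a polynomial in n/ε, such that*

$$\alpha g\le f\le K\alpha g,\quad g\text{ valid},\ \alpha>0\qquad\Longrightarrow\qquad K\ge(1-\varepsilon)n .$$

*The forward conditionals of f given nonempty sets can be taken normalized.*

## 4. THE CONSTRUCTIONS IN OUTLINE

### 4.1. Masking a Signed Joint Assignment

For Theorem 2 we start from a system of constraints that is far from satisfiable, but whose small parts have mutually consistent random solutions. These local solutions are the marginals of a signed measure. We scatter the variables over X × Θ and add independent noise, which gives a signed measure on relations.

Conditioning on a large set would normally reveal many variables and produce negative masses. The noise prevents this. A point of the relation can affect R(θ) only through a symptom that the noise has not already put in R(θ). Many variables are therefore visible only if the noise misses a union of rectangles of large area. Among the n² points this has probability exp(−Ω(n²)), and a small admixture of genuine relations absorbs the remaining negative mass.

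### 4.2. Incompatible Groupings of the Symptoms

For Theorem 3, each disease groups the symptoms into cells in its own way. Given that disease, the focal sets tend to contain large parts of cells. Given two or more diseases, the symptoms enter the focal set independently.

The partitions are chosen so that a small set of symptoms can be strongly grouped in essentially only one of them. This makes the backward masses nonnegative. It also forces a joint belief function to use nearly disjoint sets of symptoms for the n diseases, which costs a factor n.

## 5. BELIEF NETWORKS

The forward and backward messages along an edge with table f are

$$\mathrm{pl}_X(x)=\sum_\theta m_\Theta(\theta)f(x,\theta),\qquad \mathrm{pl}_\Theta(\theta)=\sum_x m_X(x)f(x,\theta)$$

(see [1, section 5]). They are plausibility functions for all inputs exactly when f is bilateral: sufficiency follows by taking mixtures, and necessity by taking inputs with a single focal set. The conjunctive rule at the nodes also preserves belief functions. Hence message passing on a tree with bilateral edges never produces a negative mass, whatever the evidence.

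Each entry of the table is itself a value of such a message. By Theorem 2, an edge can therefore behave correctly in every tree, while replacing it with any joint belief function changes some propagated plausibility by almost 1/2.

Testing r-extendibility is a linear feasibility problem with $2^{r(|X|+|\Theta|)}$ unknowns. On frames of size n, Theorem 2 shows that these tests need $2^{\Omega(n^2)}$ unknowns to guarantee any fixed error below 1/2. Up to the constant in the exponent, this is the size of the joint belief function that the table was meant to replace. The statement concerns this family of tests, not all algorithms.

Tables computed by the DRC, or from a known joint belief function, are valid and are not affected.

## 6. EXAMPLE

Consider two diseases, Θ = {1, 2}, and three symptoms. A physician gives mass .5 to each of the following sets:

- $\{a_1,a_2\}$ and $\{a_3\}$, given disease 1;
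- $\{a_1\}$ and $\{a_2,a_3\}$, given disease 2;
- $\{a_1,a_2\}$ and $\{a_1,a_3\}$, given only that one of the two diseases holds.

The last assessment differs from that of the DRC, which would give mass .25 to each pair of symptoms and to X. Table 1 shows that the backward masses are nevertheless all nonnegative.

**Table 1.** Left: the plausibilities f(x, θ). Right: the masses on Θ given x.

| x | θ = {1} | θ = {2} | θ = Θ | m(∅) | m({1}) | m({2}) | m(Θ) |
|---|---|---|---|---|---|---|---|
| {a₁} | .5 | .5 | 1 | 0 | .5 | .5 | 0 |
| {a₂} | .5 | .5 | .5 | .5 | 0 | 0 | .5 |
| {a₃} | .5 | .5 | .5 | .5 | 0 | 0 | .5 |
| {a₁, a₂} | .5 | 1 | 1 | 0 | 0 | .5 | .5 |
| {a₁, a₃} | 1 | 1 | 1 | 0 | 0 | 0 | 1 |
| {a₂, a₃} | 1 | .5 | 1 | 0 | .5 | 0 | .5 |
| X | 1 | 1 | 1 | 0 | 0 | 0 | 1 |

For a valid table g, the difference δ(x) = g(x, Θ) − g(x, {2}) is the probability that R(Θ) hits x while R({2}) does not. Hence

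$$\delta(\{a_2,a_3\})\le\delta(\{a_2\})+\delta(\{a_3\}).$$

In Table 1 the left side is .5 and the right side is 0. Six entries are involved, so every joint belief function misses one of them by at least 1/12.

## 7. CONCLUSIONS

The identity (1.1) lets one table carry beliefs in both directions, but the consistency of the two directions does not ensure that a joint belief function lies nearby. The exact condition is consistency in the presence of a noiseless edge as large as the smaller frame.

Theorems 2 and 3 are worst-case results, and their frames are much larger than those assessed by hand. We have not determined whether the factor n/r of Theorem 1 is of the right order for all intermediate r, nor the worst relative error when the two frames have equal size.

## APPENDIX

### Proof of Theorem 1

First let r = n, and identify Y with Θ. Let F satisfy (2.1), and let Δ = {(i, i) : i ∈ Θ} ⊆ Θ × Y. Then F(·, Δ) is a plausibility function on X × Θ. It suffices to show that F(x × θ, Δ) = f(x, θ) for θ ≠ ∅.

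Let T ⊆ Θ × Y be a random set with plausibility function F(x × θ, ·). Put $T_j=\{i:(i,j)\in T\}$ and $T_*=\bigcup_jT_j$. For j ∉ θ, equation (2.1) gives $P(T_j\ne\emptyset)=0$. For j ∈ θ and i ∈ Θ, it gives

$$P(i\in T_j)=f(x,\{i\})=P(i\in T_*).$$

Since $T_j\subseteq T_*$, we get $T=T_*\times\theta$ almost surely. Thus

$$F(x\times\theta,\Delta)=P(T_*\text{ hits }\theta)=F(x\times\theta,\ \theta\times Y)=f(x,\theta),$$

and f is valid.

Now let r ≤ n, and let θ′ be a uniformly random r-element subset of Θ. The restriction of f to X and θ′ is r-extendible, hence valid. So g(x, θ) = E f(x, θ ∩ θ′) is valid, and g ≤ f. A focal set of f(x, ·) that hits θ also hits θ ∩ θ′ with probability at least r/n. Therefore g ≥ (r/n)f.

The last assertion follows from Lemma 1 and the symmetry between the frames. QED

### Two Lemmas

Consider D partitions of a set V into cells. Their *incidence graph* has the points and the cells as vertices, with cells of different partitions counted as distinct. Each point is joined to the D cells containing it.

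**LEMMA 2:** *Let D ≥ 1, s ≥ 2, and $\gamma=(36Ds)^{-11}/(2s)$. If s divides N, an N-element set has D partitions into cells of size s such that any u ≤ γN vertices of the incidence graph span at most 12u/11 edges.*

*Proof* Choose the partitions independently and uniformly, with labeled cells. Fix u ≤ γN vertices, and fix k = ⌊12u/11⌋ + 1 point–cell pairs among them. If these pairs are all edges, those belonging to any one partition involve distinct points, at most u ≤ N/2 of them. So they are all edges with probability at most $(2s/N)^k$.

There are at most 2DN vertices, and u vertices contain at most u²/4 point–cell pairs. The probability of a violation on u vertices is therefore at most

$$\Big(\frac{6DN}{u}\Big)^u\Big(\frac{3u^2}{4k}\cdot\frac{2s}{N}\Big)^k\le\Big(\frac{6DN}{u}\Big)^u\Big(\frac{2su}{N}\Big)^{12u/11}=\Big[12Ds\Big(\frac{2su}{N}\Big)^{1/11}\Big]^u\le3^{-u}.$$

The sum over u ≥ 1 is less than 1. QED

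For the next lemma, let 1/η ≥ 2 be an integer. Put D = 4/η and s = 1/η², and let $q>2^Ds^2$ be a prime. Let $L=\mathbb F_q^2$ be the set of *labels*, Q = q² its size, and σ = γ/48.

Take V = {1, …, N}, with N a multiple of s and σN ≥ s, and take the partitions of Lemma 2. We call the elements of V *variables*. Given constants $b_{v,j}\in\mathbb F_q$, define

$$h_{v,j}(\ell)=\ell'+j\ell''+b_{v,j},\qquad \ell=(\ell',\ell'')\in L,\quad v\in V,\quad 1\le j\le D.$$

For a labeling $z\in L^V$, the pair (v, j) is a *repeat* if $h_{v,j}(z_v)=h_{w,j}(z_w)$ for some w < v in the same cell of partition j.

**LEMMA 3:** *The constants $b_{v,j}$ can be chosen so that the following hold.*

*(a) Every labeling has at most ηDN repeats.*

*(b) There is a signed measure μ on $L^V$, with $\sum_z|\mu(z)|\le Q^N$, whose marginal on any set of at most σN variables is a probability. Under its marginal on a cell C of partition j, the values $h_{v,j}(z_v)$, v ∈ C, are almost surely all equal.*

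*Proof* (a) Choose the $b_{v,j}$ independently and uniformly. For fixed z the values $h_{v,j}(z_v)$ are independent and uniform. Revealing them in order of v, each pair is a repeat with conditional probability at most s/q. Since ηDN = 4N, the probability that some labeling violates (a) is at most

$$q^{2N}\,2^{DN}(s/q)^{4N}=(2^Ds^4/q^2)^N<1 .$$

(b) Identify the pairs (v, j) with the edges of the incidence graph. Call a vector $\lambda=(\lambda_{v,j})$ over $\mathbb F_q$ *balanced* if its entries on the edges at each cell sum to zero. Define $\partial\lambda\in L^V$ by $(\partial\lambda)_v=\sum_j\lambda_{v,j}(1,j)$. Write |λ| and |∂λ| for the sizes of the supports. We claim that

$$\lambda\text{ balanced and }|\lambda|\le\gamma N/2\quad\Longrightarrow\quad|\lambda|\le12\,|\partial\lambda| . \tag{A.1}$$

Indeed, the support of λ touches u ≤ γN vertices. Each touched cell lies on at least two of its edges. Each touched point with $(\partial\lambda)_v=0$ lies on at least three, since any two of the vectors (1, j) are linearly independent. By Lemma 2,

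$$\tfrac{11}{12}|\lambda|\le u\le\tfrac12|\lambda|+\tfrac13|\lambda|+|\partial\lambda|,$$

which proves (A.1).

Let Λ be the set of balanced λ with |λ| ≤ γN/4 and |∂λ| ≤ σN. Applying (A.1) to differences shows that ∂ is injective on Λ, so $|\Lambda|\le Q^N$. For |U| ≤ σN, let $\Lambda_U$ consist of the λ ∈ Λ with ∂λ supported in U. Applying (A.1) to sums shows that $\Lambda_U$ is a linear space, because 12σN = γN/4.

Let ω be a primitive complex q-th root of unity, and put

$$\mu(z)=Q^{-N}\sum_{\lambda\in\Lambda}\omega^{\Phi(\lambda,z)},\qquad \Phi(\lambda,z)=\sum_{v,j}\lambda_{v,j}h_{v,j}(z_v)=\langle\partial\lambda,z\rangle+\langle\lambda,b\rangle .$$

This is real since Λ = −Λ, and |μ(z)| ≤ 1. Summing over the variables outside U removes every term with $\lambda\notin\Lambda_U$. The marginal at $z_U$ is therefore $Q^{-|U|}|\Lambda_U|$ if the linear form Φ(·, z) vanishes on $\Lambda_U$, and 0 otherwise. Taking U = ∅ gives total mass 1.

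Finally, let v ≠ w lie in a cell C of partition j. The vector with entries 1 at (v, j) and −1 at (w, j) belongs to $\Lambda_C$. So $h_{v,j}(z_v)=h_{w,j}(z_w)$ on the support of the marginal on C. QED

### Proof of Theorem 2

Take η ≤ ε/4 and the constants of Lemma 3. Put

$$\rho=\frac{\eta}{s^2Q},\qquad\kappa=\frac{\sigma}{6Q},\qquad\beta=\min\Big\{\frac{\eta}{2s^2Q^2},\frac{\rho\kappa}{3\ln Q}\Big\},\qquad c=\min\Big\{\frac{\sigma\beta}{8},\frac{\rho\kappa}{9}\Big\}.$$

These depend only on η. Let n be large, r = ⌊cn⌋, and N = s⌊βn²/s⌋, so that βn²/2 ≤ N ≤ βn². Apply Lemma 3 with this N. For a rectangle B = x × θ we write f(B) for f(x, θ).

**1. Placing the labels.** Choose independently and uniformly a hypothesis $i_v\in\Theta$ for each v ∈ V, and a symptom $a_{v,\ell}\in X$ for each (v, ℓ) ∈ V × L. The *site* of (v, ℓ) is $(a_{v,\ell},i_v)$. The sites of v form the rectangle

$$A_v=\{a_{v,\ell}:\ell\in L\}\times\{i_v\}.$$

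A *test* t = (j, C, H) is drawn as follows. The index j is uniform, C is a uniform cell of partition j, and H contains each element of $\mathbb F_q$ independently with probability η. The test *marks* (v, ℓ) if v ∈ C and $h_{v,j}(\ell)\in H$. Its rectangle is

$$B_t=\{a_{v,\ell}:(v,\ell)\text{ marked}\}\times\{i_v:v\in C\},$$

and $|B_t|\le s^2Q$. The test is *clean* if $B_t$ contains no site of an unmarked pair.

Call a union of r rectangles, possibly empty, an *r-set*. There are at most $2^{2nr}$ of them. We claim that some placement has both of these properties:

- (P1) Every r-set with at most κn² points contains sites of at most σN variables.
- (P2) A random test is unclean with probability at most 2η.

Fix an r-set with at most κn² points. The variables have a site in it independently, each with probability at most Qκ = σ/6. With k = ⌈σN⌉, at least k of them do so with probability at most $\binom Nk(\sigma/6)^k\le2^{-\sigma N}$. So (P1) fails with probability at most $2^{2nr-\sigma N}\le2^{-\sigma\beta n^2/4}$, which tends to zero.

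Now fix a test. The site of an unmarked pair (v, ℓ) lies in $B_t$ with probability at most (sQ/n)(s/n) if v ∉ C, and at most sQ/n if v ∈ C. So the test is unclean with probability at most βs²Q² + s²Q²/n ≤ η. By Markov's inequality, (P2) holds with probability at least 1/2. Fix a placement with both properties.

**2. The table.** For $z\in L^V$, let $S_z$ be the set of sites of the pairs $(v,z_v)$. Let W contain each point of X × Θ independently with probability ρ.

Let ν₀ be the image of the product of μ and the law of W under $(z,W)\mapsto S_z\cup W$. Let ν₁ be the law of the complement of $\bigcup_{k\le r}\xi^k\times\tau^k$, where the $\xi^k\subseteq X$ and $\tau^k\subseteq\Theta$ are independent uniform subsets. Put

$$\nu=(1-\eta)\nu_0+\eta\nu_1,\qquad f=f_\nu .$$

**3. Extendibility.** Fix the forward view defined by $\theta^1,\dots,\theta^r$, and put

$$E(W)=\bigcup_k\big(X\setminus W(\theta^k)\big)\times\theta^k .$$

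This is an r-set disjoint from W. Given W, the view of $S_z\cup W$ depends only on $S_z\cap E(W)$. If |E(W)| ≤ κn², then by (P1) the view is a function of at most σN of the $z_v$. Its law under μ is then nonnegative, by Lemma 3(b).

If |E(W)| > κn², then W misses some r-set with more than κn² points. This has probability at most $2^{2nr}e^{-\rho\kappa n^2}$. Every value of the view therefore has ν₀-mass at least

$$-\,Q^N2^{2nr}e^{-\rho\kappa n^2}.$$

Suppose that $(x^1,\dots,x^r)$ is the view of some relation R. Let R* be the complement of $\bigcup_k(X\setminus x^k)\times\theta^k$. Then R ⊆ R* and $R^*(\theta^k)\subseteq x^k$, so R* has the same view. This value consequently has ν₁-mass at least $2^{-2nr}$. Its ν-mass is nonnegative, because

$$Q^N2^{4nr}e^{-\rho\kappa n^2}\le e^{-\rho\kappa n^2/3}\le\eta$$

for large n. A value that is the view of no relation has mass zero.

Property (P1) and the laws of W and ν₁ are symmetric in the two frames, so the same argument applies to backward views. By Lemma 1, f is r-extendible. In particular, its values lie in [0, 1].

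**4. The table separates the two kinds of rectangles.** Every $S_z$ hits $A_v$, so $f(A_v)\ge1-\eta$.

For a test t = (j, C, H), let $p_t$ be the probability, under the marginal of μ on C, that the common value of the $h_{v,j}(z_v)$ lies in H. Then $E_t\,p_t=\eta$.

If t is clean, $S_z$ hits $B_t$ exactly when $(v,z_v)$ is marked for some v ∈ C. This event has μ-measure $p_t$. Also, W hits $B_t$ with probability at most ρs²Q = η. Hence $f(B_t)\le p_t+2\eta$ for clean tests. By (P2), $E_tf(B_t)\le5\eta$. With v uniform in V, we obtain

$$E_vf(A_v)-E_tf(B_t)\ge1-6\eta . \tag{A.2}$$

**5. No valid table separates them.** Fix a relation R. Let $V_R$ be the set of v such that R hits $A_v$, and put $y=|V_R|/N$. Choose a labeling z such that the site of $(v,z_v)$ lies in R for each $v\in V_R$.

For a cell C of partition j, let k count the $v\in C\cap V_R$ for which (v, j) is not a repeat. By Lemma 3(a), the average of k over (j, C) is at least s(y − η). The corresponding k values $h_{v,j}(z_v)$ are distinct, and R hits $B_t$ whenever H contains one of them. Given (j, C), this has probability

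$$1-(1-\eta)^k\ \ge\ \frac ks\big(1-(1-\eta)^s\big)\ \ge\ \frac ks(1-\eta),$$

by concavity and $e^{-1/\eta}\le\eta$. So R hits $B_t$ with probability at least y − 2η. Averaging over R, every valid g satisfies

$$E_v\,g(A_v)-E_t\,g(B_t)\le2\eta . \tag{A.3}$$

By (A.2) and (A.3), max |f − g| ≥ (1 − 8η)/2 ≥ 1/2 − ε.

**6. Normalization.** Carry out the construction on frames of size n − 1. Add a symptom a* and a hypothesis i*, and add to every relation all pairs involving a* or i*. Each r-view of the enlarged relation is a function of an r-view of the original one, so Lemma 1 still applies. All conditionals given nonempty sets are now normalized. The lower bound persists by restriction to the original frames. Halving c accounts for the change from n − 1 to n. QED

### Proof of Theorem 3

Let Θ = {1, …, n}. Use Lemma 2 with D = n and s = ⌈8n/ε⌉, and let X be its set of N points. Put

$$M=\Big\lceil\frac{n(n+1)}{\gamma}\Big\rceil,\qquad N_0=\frac{\gamma N}{n+1},\qquad p=\frac{s\ln(2n)}{N_0},$$

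where N is the least multiple of s for which Mp ≤ ε/4. Then N is bounded by a polynomial in n/ε, and s/N ≤ p.

Let $\mathcal P_i$ be the i-th partition, and let $k_i(x)$ be the number of its cells that x hits. Put

$$\psi(u)=2(1-2^{-u}),\qquad w_i(x)=\sum_{C\in\mathcal P_i}\psi(|x\cap C|).$$

We have ψ(0) = 0, ψ(1) = 1, and 3/2 ≤ ψ(u) ≤ 2 for u ≥ 2. Also u − ψ(u) is nondecreasing on the nonnegative integers. Hence $k_i(x)\le w_i(x)\le\min\{|x|,2k_i(x)\}$, and $|x|-w_i(x)$ is nondecreasing in x.

**1. A counting inequality.** We claim that

$$\sum_i\big(|x|-w_i(x)\big)\le|x|\qquad\text{if }|x|\le N_0 . \tag{A.4}$$

Let $\mathcal C$ be the set of cells containing at least two points of x. Let x′ be the set of points of x lying in at least two cells of $\mathcal C$. Let I and I′ count the incidences of x and of x′ with $\mathcal C$. The left side of (A.4) is at most $I-\frac32|\mathcal C|$, and I ≤ I′ + |x| − |x′|.

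Since $|x'|+|\mathcal C|\le(n+1)|x|\le\gamma N$, Lemma 2 gives $I'\le\frac65(|x'|+|\mathcal C|)$. Also I′ ≥ 2|x′|. Thus

$$I'=\tfrac54I'-\tfrac14I'\le|x'|+\tfrac32|\mathcal C|,$$

and (A.4) follows.

**2. The table.** With $\varphi(y)=1-e^{-py}$, put

$$f(x,\emptyset)=0,\qquad f(x,\{i\})=\varphi(w_i(x)),\qquad f(x,\theta)=\varphi(|x|)\quad\text{for }|\theta|\ge2 .$$

The function φ(|x|) is the plausibility of a set containing each point independently with probability $1-e^{-p}$. To obtain $\varphi(w_i(x))$, draw independently in each cell of $\mathcal P_i$ a Poisson number, of mean 2p, of uniformly random subsets of that cell, and take the union of them all. So the forward conditionals are plausibility functions.

For the backward conditional given x ≠ ∅, put $d_i=\varphi(|x|)-\varphi(w_i(x))\ge0$. Give mass $d_i$ to Θ ∖ {i}, mass $\varphi(|x|)-\sum_id_i$ to Θ, and mass 1 − φ(|x|) to ∅. These masses produce f(x, ·). It remains to check that $\sum_id_i\le\varphi(|x|)$.

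If |x| ≤ N₀, concavity gives $d_i\le\varphi(|x|)\,(|x|-w_i(x))/|x|$, and (A.4) applies. If |x| > N₀, then $w_i(x)\ge N_0/s$, so $e^{-pw_i(x)}\le1/(2n)$. In that case $\sum_id_i\le1/2\le\varphi(|x|)$. Hence f is bilateral.

**3. An inequality for valid tables.** Let A be the set formed by M independent uniform points of X. For a table g, define

$$J_1(g)=\sum_iE\,g(A,\{i\}),\qquad J_2(g)=\frac MN\Big[\sum_{a\in X}g(\{a\},\Theta)+2\sum_i\sum_{C\in\mathcal P_i}g(C,\{i\})\Big].$$

We claim that J₁(g) ≤ J₂(g) for valid g. By linearity it suffices to treat a single relation R. Put $R_i=R(\{i\})$ and U = R(Θ). Then

$$J_2=\frac MN\Big(|U|+2\sum_ik_i(R_i)\Big).$$

If |U| > N₀, then J₂ ≥ n ≥ J₁. Otherwise, use $J_1\le(M/N)\sum_i|R_i|$ and

$$\sum_i\big(|R_i|-2k_i(R_i)\big)\le\sum_i\big(|R_i|-w_i(R_i)\big)\le\sum_i\big(|U|-w_i(U)\big)\le|U|,$$

where the last step is (A.4). This proves the claim.

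**4. Its violation.** Since f({a}, Θ) ≤ p, and f(C, {i}) ≤ 2p for $C\in\mathcal P_i$,

$$J_2(f)\le Mp\,(1+4n/s)\le Mp\,(1+\varepsilon/2).$$

Each point of the sample falls in an already occupied cell of $\mathcal P_i$ with probability at most Ms/N ≤ Mp. So $E\,k_i(A)\ge M(1-Mp)$. By concavity, $f(A,\{i\})\ge\varphi(M)k_i(A)/M$, and φ(M) ≥ Mp(1 − Mp). Therefore

$$J_1(f)\ge nMp\,(1-Mp)^2\ge nMp\,(1-\varepsilon/2).$$

Suppose that αg ≤ f ≤ Kαg with g valid. Both functionals have nonnegative coefficients, so

$$J_1(f)\le K\alpha J_1(g)\le K\alpha J_2(g)\le KJ_2(f).$$

Hence K ≥ n(1 − ε/2)/(1 + ε/2) ≥ (1 − ε)n.

To normalize the forward conditionals, add a symptom a*, and put f(x, θ) = 1 whenever a* ∈ x and θ ≠ ∅. This adds a* to every forward focal set, and the new backward conditionals are vacuous. The table remains bilateral, and the bound persists by restriction. QED

## References

1. Smets, Ph., Belief functions: the disjunctive rule of combination and the generalized Bayesian theorem, *Int. J. Approx. Reas.* 9:1–35, 1993.
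2. Black, P. K., and Laskey, K. B., Hierarchical evidence and belief functions, *Proc. 4th Workshop on Uncertainty in AI*, 1988. arXiv:1304.2342.
3. Xu, H., and Smets, Ph., Evidential reasoning with conditional belief functions, *Proc. 10th Conf. on Uncertainty in AI*, 1994. arXiv:1302.6854.
4. Harris, T. E., Additive set-valued Markov processes and graphical methods, *Ann. Probab.* 6:355–378, 1978.
5. Sturm, A., and Swart, J. M., Pathwise duals of monotone and additive Markov processes, *J. Theoret. Probab.* 31:932–983, 2018. arXiv:1510.06284.
6. Fill, J. A., and Machida, M., Stochastic monotonicity and realizable monotonicity, *Ann. Probab.* 29:938–978, 2001.
7. Choi, M.-D., Completely positive linear maps on complex matrices, *Linear Algebra Appl.* 10:285–290, 1975.
8. Sherali, H. D., and Adams, W. P., A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, *SIAM J. Discrete Math.* 3:411–430, 1990.
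9. Grigoriev, D., Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, *Theoret. Comput. Sci.* 259:613–622, 2001.
10. Schoenebeck, G., Linear level Lasserre lower bounds for certain k-CSPs, *Proc. 49th FOCS*, 593–602, 2008.
11. Benabbas, S., Georgiou, K., Magen, A., and Tulsiani, M., SDP gaps from pairwise independence, *Theory Comput.* 8:269–289, 2012.
12. Feldman, V., Guruswami, V., Raghavendra, P., and Wu, Y., Agnostic learning of monomials by halfspaces is hard, *SIAM J. Comput.* 41:1558–1590, 2012.
13. Balcan, M.-F., and Harvey, N. J. A., Submodular functions: learnability, structure, and optimization, *SIAM J. Comput.* 47:703–754, 2018.
14. Shafer, G., *A Mathematical Theory of Evidence*. Princeton Univ. Press, Princeton, NJ, 1976.
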